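# A Short Proof of Global Convergence for the Cross Entropy Algorithm CE2-ND, with a Corrected Statement

Claude

*Autonomous unpublished manuscript*

**Abstract.** CE2-ND is an incremental version of the cross entropy method, introduced by Joseph and Bhatnagar. Their main theorem asserts that, under a Lyapunov condition, its Gaussian models converge almost surely to the point mass at the global optimum. We show that the printed statement is either vacuous or false, because the step sizes may be summable along the times at which the model is updated. We then give a short, self-contained proof of convergence whenever that sum diverges and the level sets of the objective are null. The original argument uses both conditions without stating them. Our proof needs no differential equations or inclusions, no derivatives of the objective, and no lower bounds on the tuning parameters. Adding a time-out to the algorithm makes the sum diverge on every run.

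## 1 Introduction

The cross entropy (CE) method [12] maximizes a function using only its values. It samples from a probability model, keeps the best samples, and refits the model to them. Joseph and Bhatnagar [8] replaced these batch steps by coupled stochastic recursions and stated a global convergence theorem for the resulting algorithm, CE2-ND. In this paper we correct that theorem and prove it by an elementary argument.

## 2 Problem Statement and Background

Let $\mathcal H:\mathbb R^m\to\mathbb R$ be continuous, with a unique maximizer $x^*$. The algorithm samples from Gaussians on $\mathbb R^m$, so we take the maximum over $\mathbb R^m$. The compact solution space $\mathcal X$ of [8] does not enter the recursions.

A *model* is a pair $\theta=(\mu,\Sigma)$ with $\Sigma$ positive semidefinite, and the target is $\theta^*=(x^*,0)$. Fix $\rho,\lambda\in(0,1)$, an initial model $\theta_0=(\mu_0,qI)$ with density $f_{\theta_0}$, and the weight function $S(y)=e^{ry}$, where $q,r>0$. Put
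$$
\mathrm P_{\hat\theta}=(1-\lambda)N(\mu,\Sigma)+\lambda N(\mu_0,qI),\qquad
\gamma_\rho(\theta)=\sup\{l:\mathrm P_{\hat\theta}(\mathcal H\ge l)\ge\rho\}.
$$
Let $\Psi(\theta)=(\Psi_1(\theta),\Psi_2(\theta))$ be the mean and covariance of the probability measure proportional to
$$
g_\theta(x)\,\mathrm P_{\hat\theta}(dx),\qquad\text{where } g_\theta(x)=S(\mathcal H(x))\,\mathbb I_{\{\mathcal H(x)\ge\gamma_\rho(\theta)\}}.
$$

Theorem 1 of [8] assumes that $\mathcal H\in\mathcal C^2$, that the quantile estimates are bounded, and that the models $\theta_t$ stay in a compact set $\Theta$. It also assumes a continuously differentiable $V\ge0$ such that
$$
\nabla V(\theta)^\top(\Psi(\theta)-\theta)<0\qquad\text{for all }\theta\in\Theta\setminus\{\theta^*\},\tag{1}
$$
the left side being zero at $\theta^*$. Its conclusion is that, for all large $q$ and $r$, almost surely $\theta_t\to\theta^*$ and $\mathcal H(\mu_t)\to\mathcal H(x^*)$. The term $-\theta$ in (1) is missing from the printed statement but present throughout its proof. Our counterexample covers both forms.

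The analysis in [8] treats the quantile recursion by a differential inclusion and the moment recursions by the Borkar–Meyn stability theorem and the ODE method [4], always with the model frozen. It then studies the roots of the mean field by Gaussian integration by parts. A conference precursor is [9] and a later application is [10]. We know of no later correction or simpler proof. Batch relatives of the method are analysed in [6, 7].

## 3 Our Contributions

The printed theorem cannot be proved in a meaningful form. If $\Theta$ is fixed before $q$, then $\theta_0\notin\Theta$ for large $q$, and the theorem holds vacuously. If $\Theta$ may depend on $q$, the theorem is false (Example 1).

We prove its conclusion under two further conditions, both used tacitly in [8].

1. *The step sizes have infinite sum along the update times.* This is needed to treat the model recursion as a stochastic approximation. It is necessary for convergence whenever the recursions are convex combinations (Proposition 1), and a time-out enforces it (Corollary 1).
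2. *The level sets of $\mathcal H$ are Lebesgue-null.* The proof of Lemma 2 in [8] takes the expected quantile loss to be continuously differentiable. Its derivative jumps by $\mathrm P_{\hat\theta}(\mathcal H=\gamma)$ at $\gamma$, so that step requires this condition. Remark 1 treats objectives that violate it.

In other respects our theorem is stronger. It holds for all $q,r>0$ and for merely continuous $\mathcal H$, and the quantile estimates are proved to be bounded.

The proof has two main ingredients. First, the quantile recursion counts the accepted samples, which gives stability directly. Second, one scalar lemma handles all the estimates while the model moves. We quote only the convergence of $L^2$-bounded martingales, the portmanteau theorem and dominated convergence.

Several ideas are borrowed. Regarding the slow variable as nearly constant is the two-timescale principle of Borkar [3], and producing a slow timescale by sparse updates goes back to Bhatnagar and Borkar [2]. Pathwise last-exit and Lyapunov arguments are classical; see [1, 11]. The fact that $\gamma_\rho(\theta)=\mathcal H(x^*)$ forces $\theta=\theta^*$ is Claim (C1) of [8], stated there for point masses.

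**Notation.** $\mathbb E_t$ denotes conditional expectation given the history up to time $t$, and $\mathbb E_{\hat\theta}$ denotes expectation under $\mathrm P_{\hat\theta}$. Norms are Euclidean, and $\bar S=S(\mathcal H(x^*))$.

## 4 The Algorithm CE2-ND

We keep the conditions of [8] on the two schedules.

**Assumption 1.** The step sizes $\beta_t$ are deterministic, positive and non-increasing, with $\tau_t:=\sum_{j=1}^t\beta_j\to\infty$ and $\sum_t\beta_t^2<\infty$. The numbers $c_t\in(0,1)$ tend to $0$.

The algorithm maintains a quantile estimate $\gamma_t$ and moment estimates $\xi_t=(\xi^{(0)}_t,\xi^{(1)}_t)$, all initially zero. At time $t$ it draws $\mathsf X_{t+1}\sim\mathrm P_{\hat\theta_t}$ and forms
$$
w_{t+1}=S(\mathcal H(\mathsf X_{t+1}))\,\mathbb I_{\{\mathcal H(\mathsf X_{t+1})\ge\gamma_t\}},
$$
$$
Y^{(0)}_{t+1}=\mathsf X_{t+1},\qquad
Y^{(1)}_{t+1}=(\mathsf X_{t+1}-\xi^{(0)}_t)(\mathsf X_{t+1}-\xi^{(0)}_t)^\top .
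$$
We call the sample *accepted* if $w_{t+1}>0$. The recursions are
$$
\gamma_{t+1}=\gamma_t+\beta_{t+1}\big((1-\rho)\mathbb I_{\{\mathcal H(\mathsf X_{t+1})\ge\gamma_t\}}-\rho\,\mathbb I_{\{\mathcal H(\mathsf X_{t+1})\le\gamma_t\}}\big),\tag{2}
$$
$$
\xi^{(i)}_{t+1}=\xi^{(i)}_t+\beta_{t+1}w_{t+1}\big(Y^{(i)}_{t+1}-\xi^{(i)}_t\big),\qquad i=0,1,\tag{3}
$$
$$
\theta_{t+1}=\theta_t+a_{t+1}(\xi_t-\theta_t).\tag{4}
$$
Here $a_t=\beta_t$ at the *update times* $t_{(1)}<t_{(2)}<\cdots$, and $a_t=0$ otherwise.

The update times come from a counter $T_{t+1}=(1-c)T_t\pm c$, started with $T_0=0$ and $c=c_0$. The sign is $+$ exactly when $\gamma_{t+1}$ exceeds an estimate of the previous model's quantile. That estimate is $-\infty$ until the first update, and its later values will not matter to us. When $T_{t+1}$ exceeds a fixed $\epsilon_1\in(0,1)$, the time $t+1$ is an update time, the counter is reset to $0$, and $c$ becomes $c_t$.

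The counter is at most $1-(1-c)^k\le kc$ at the $k$th step after a reset. Hence
$$
t_{(n+1)}-t_{(n)}>\epsilon_1/c_{t_{(n)}-1}.\tag{5}
$$
The convergence proof uses only that the update rule is non-anticipating and that these gaps tend to infinity.

## 5 Convergence Analysis

Fix a compact set $\Theta$ of models, and let $\mathcal E$ be the event that $\theta_t\in\Theta$ for all $t$. We may stop the algorithm if it leaves $\Theta$.

For an adapted recursion $z_{t+1}=z_t+\beta_{t+1}U_{t+1}$, call $h_t=\mathbb E_tU_{t+1}$ its *drift*. Its *noise series* has the following property:
$$
\sum_t\beta_{t+1}(U_{t+1}-h_t)\ \text{ converges a.s. on }\ \{\sup_t\mathbb E_t\|U_{t+1}\|^2<\infty\}.\tag{6}
$$
Indeed, for each integer $N$, keeping only the terms with $\mathbb E_t\|U_{t+1}\|^2\le N$ gives an $L^2$-bounded martingale.

The increment multiplying $\beta_{t+1}$ in (2) lies between $\mathbb I_{\{\mathcal H(\mathsf X_{t+1})>\gamma_t\}}-\rho$ and $\mathbb I_{\{\mathcal H(\mathsf X_{t+1})\ge\gamma_t\}}-\rho$. So the drift of $\gamma_t$ satisfies
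$$
\mathrm P_{\hat\theta_t}(\mathcal H>\gamma_t)-\rho\ \le\ h_t\ \le\ \mathrm P_{\hat\theta_t}(\mathcal H\ge\gamma_t)-\rho.\tag{7}
$$

**Lemma 1.** *Almost surely on $\mathcal E$, the sequences $\gamma_t$ and $\xi_t$ are bounded, their drifts are bounded, and their noise series converge.*

*Proof.* Constants may depend on the sample path. Since $\Theta$ is compact, there is $K>|\mathcal H(x^*)|$ with $\mathrm P_{\hat\theta}(\mathcal H>-K)\ge\rho$ for all $\theta\in\Theta$. By (7), the drift of $\gamma_t$ is non-positive above $K$ and non-negative below $-K$. During a stay in either region, $\gamma_t$ therefore moves outward by at most the oscillation of its noise series, which is finite by (6). Its steps are bounded, so $\gamma_t$ is bounded.

By (2), the sum of $\beta_j$ over the accepted samples with $s<j\le t$ is at least $\rho(\tau_t-\tau_s)+\gamma_t-\gamma_s$. Each accepted sample has weight at least $S(\inf_t\gamma_t)>0$. This gives the first of the bounds
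$$
\sum_{s<j\le t}\beta_jw_j\ge\kappa(\tau_t-\tau_s)-C,\qquad
\bar S\sum_{s<j\le t}\beta_j\|Y^{(0)}_j\|\le C(\tau_t-\tau_s)+C,
$$
for some $\kappa,C>0$ and all $s<t$. The second follows from (6) with $U_j=\|Y^{(0)}_j\|$, because Gaussian moments are bounded on $\Theta$.

Put $z_t=\|\xi^{(0)}_t\|$. Once $\beta_{t+1}\bar S\le1$, recursion (3) gives
$$
z_{t+1}-z_t\le\beta_{t+1}\big(\bar S\|Y^{(0)}_{t+1}\|-w_{t+1}z_t\big).
$$
Thus the upward steps of $z_t$ are bounded. Moreover, if $s$ is large and $z_j\ge C/\kappa$ for $s\le j<t$, summing gives $z_t-z_s\le C+C^2/\kappa$. Hence $\xi^{(0)}_t$ is bounded.

Now $\mathbb E_t\|Y^{(1)}_{t+1}\|^2$ is bounded, so the same argument bounds $\xi^{(1)}_t$. The remaining assertions follow from these bounds and (6). ∎

From now on we fix a sample path in $\mathcal E$ with these properties, and a number $D>\sup_t\|\xi_t-\theta_t\|$. The rest of the argument is deterministic.

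Let $\theta$ be a limit point of $\{\theta_t\}$. A statement holds *near $\theta$* if, for some $\eta>0$, it holds at all times $t>1/\eta$ with $\|\theta_t-\theta\|<\eta$. We write $\lim_\theta$, $\limsup_\theta$ and $\liminf_\theta$ for limits as $t\to\infty$ and $\theta_t\to\theta$.

**Lemma 2.** *Let $z_t$ be a bounded real sequence with bounded drift $h_t$ and convergent noise series. Let $b\in\mathbb R$ and $\delta>0$. If, near $\theta$, $z_t\ge b$ implies $h_t\le-\delta$, then $\limsup_\theta z_t\le b$.*

*Proof.* Choose $L$ with $\delta L>2\sup_t|z_t|$, and let $t\to\infty$ with $\theta_t\to\theta$. Let $s<t$ be the last time at which either $z_s<b$ or $\tau_t-\tau_s\ge L$. Then $\tau_t-\tau_s\le L+\beta_1$, so $s\to\infty$.

If the update times after $s$ are at least $k$ apart, monotonicity of $\beta_j$ gives
$$
\sum_{s<j\le t}a_j\le\beta_{s+1}+\frac{\tau_t-\tau_s}{k}.
$$
By (5), this sum tends to $0$. By (4), $\theta_j\to\theta$ uniformly for $s\le j\le t$. Hence eventually $h_j\le-\delta$ for all $s<j<t$, and
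$$
z_t\le z_s-\delta(\tau_t-\tau_s)+o(1).
$$
The choice of $L$ now excludes $\tau_t-\tau_s\ge L$. So $z_s<b$ and $z_t\le b+o(1)$. ∎

By Lemma 1, this applies to every linear function of $(\gamma_t,\xi_t)$. Lower bounds follow by changing signs.

**Lemma 3.** *Suppose that the level sets of $\mathcal H$ are null and that there are infinitely many updates. If $\theta=(\mu,\Sigma)\ne\theta^*$ is a limit point of $\{\theta_t\}$, then $\Sigma$ is nonsingular and $\lim_\theta\xi_t=\Psi(\theta)$.*

*Proof.* **1. The quantile.** Write $\bar\gamma=\gamma_\rho(\theta)$, so that $\mathrm P_{\hat\theta}(\mathcal H\ge\bar\gamma)\ge\rho$. For $b'<\bar\gamma<b$ we have
$$
\mathrm P_{\hat\theta}(\mathcal H\ge b)<\rho<\mathrm P_{\hat\theta}(\mathcal H>b').
$$
The first inequality follows from the definition of $\bar\gamma$. The second is clear if $\mathcal H>b'$ everywhere. Otherwise the open set $\{b'<\mathcal H<\bar\gamma\}$ is nonempty by the intermediate value theorem, and it has positive mass because $f_{\theta_0}>0$.

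The set $\{\mathcal H\ge b\}$ is closed, the set $\{\mathcal H>b'\}$ is open, and $\mathrm P_{\hat\theta}$ is weakly continuous in $\theta$. By the portmanteau theorem, both inequalities hold for $\mathrm P_{\hat\theta_t}$ near $\theta$, with a fixed margin. So (7) and Lemma 2 give $\lim_\theta\gamma_t=\bar\gamma$.

**2. Nonsingularity.** Since $\theta\ne\theta^*$, we have $\mathrm P_{\hat\theta}(\{x^*\})=0$, and therefore $\bar\gamma<\mathcal H(x^*)$. Choose a closed ball $B$ about $x^*$ on which $\mathcal H>\bar\gamma$. Near $\theta$, every sample in $B$ is accepted. Thus, for a unit vector $v$,
$$
\mathbb E_t\big[w_{t+1}\,v^\top Y^{(1)}_{t+1}v\big]\ \ge\ \lambda S(\bar\gamma)\min_{y\in\mathbb R}\int_B(v^\top x-y)^2f_{\theta_0}(x)\,dx=:\kappa'>0 .
$$
So, near $\theta$, the drift of $v^\top\xi^{(1)}_tv$ is at least $\kappa'/2$ whenever $v^\top\xi^{(1)}_tv\le\kappa'/(2\bar S)$. Lemma 2 gives $\liminf_\theta v^\top\xi^{(1)}_tv>0$.

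Suppose that $v^\top\Sigma v=0$. Then $v^\top(\xi^{(1)}_t-\Sigma_t)v\ge2\delta$ near $\theta$, for some $\delta>0$. Put
$$
\phi_t=v^\top\Sigma_tv+\frac{\delta}{D}\|\theta_t-\theta\|\ \ge0 .
$$
By (4), $\phi_{t+1}\ge\phi_t+\delta a_{t+1}$ near $\theta$. In particular this holds whenever $t$ is large and $\phi_t$ is below some fixed $\eta>0$. The steps of $\phi_t$ tend to $0$, so $\min(\phi_t,\eta/2)$ is eventually non-decreasing, and it is positive after one further update. But $\liminf_t\phi_t=0$, since $\theta$ is a limit point. This contradiction shows that $\Sigma$ is nonsingular.

**3. The moments.** As $\theta_t\to\theta$, the sampling densities now converge pointwise under a common Gaussian bound. Also $\gamma_t\to\bar\gamma$, and $\{\mathcal H=\bar\gamma\}$ is null. By dominated convergence, every polynomial $p$ satisfies
$$
\lim\nolimits_\theta\mathbb E_t[w_{t+1}p(\mathsf X_{t+1})]=\mathbb E_{\hat\theta}[g_\theta\,p].
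$$
Put $A=\mathbb E_{\hat\theta}[g_\theta]>0$. The drift of $\xi^{(0)}_t$ is then $A(\Psi_1(\theta)-\xi^{(0)}_t)+o(1)$. Lemma 2, applied to each coordinate and its negative, gives $\lim_\theta\xi^{(0)}_t=\Psi_1(\theta)$. Consequently the drift of $\xi^{(1)}_t$ is $A(\Psi_2(\theta)-\xi^{(1)}_t)+o(1)$, and in the same way $\lim_\theta\xi^{(1)}_t=\Psi_2(\theta)$. ∎

**Theorem 1.** *Let $\mathcal H$ be continuous, with a unique maximizer $x^*$ and Lebesgue-null level sets. Let $\rho,\lambda\in(0,1)$ and $q,r>0$ be arbitrary, and let Assumption 1 hold. Let $\Theta$ be a compact set of models, and let $V$ be continuously differentiable on a neighbourhood of $\Theta$ and satisfy (1). Then, almost surely on the event*
$$
\Big\{\theta_t\in\Theta\text{ for all }t,\quad\sum_n\beta_{t_{(n)}}=\infty\Big\},
$$
*we have $\theta_t\to\theta^*=(x^*,0)$ and $\mathcal H(\mu_t)\to\mathcal H(x^*)$.*

*Proof.* By (4),
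$$
V(\theta_{t+1})-V(\theta_t)=a_{t+1}\big(\nabla V(\theta_t)^\top(\xi_t-\theta_t)+o(1)\big).
$$
Along any subsequence with $\theta_t\to\theta\ne\theta^*$, the bracket has a negative limit, by Lemma 3 and (1). Let $B_\varepsilon$ be the open ball of radius $\varepsilon$ about $\theta^*$. By compactness, for every $\varepsilon>0$ there is $\delta_\varepsilon>0$ such that
$$
V(\theta_{t+1})\le V(\theta_t)-\delta_\varepsilon a_{t+1}\qquad\text{for all large $t$ with }\theta_t\notin B_\varepsilon.\tag{8}
$$
Since $V$ is bounded on $\Theta$ and $\sum_ta_t=\infty$, the sequence visits every $B_\varepsilon$ infinitely often.

Suppose that $\theta_t\notin B_{2\varepsilon}$ for arbitrarily large $t$. Fix $\eta\in(0,\varepsilon)$ and take such a $t$ sufficiently large. Let $s<t<u$ be the times of the last visit to $B_\eta$ before $t$ and the first visit after $t$. By (8) for $\eta$, the value of $V$ does not increase between times $s+1$ and $u$.

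Between time $t$ and its next entry into $B_\varepsilon$, the sequence travels a distance of at least $\varepsilon$. The corresponding $a_j$ therefore sum to at least $\varepsilon/D$, and (8) gives
$$
V(\theta_{s+1})-V(\theta_u)\ge\delta_\varepsilon\,\varepsilon/D .
$$
Both $\theta_{s+1}$ and $\theta_u$ lie in $B_{2\eta}$, because the steps tend to $0$. For small $\eta$ this contradicts the uniform continuity of $V$ on $\Theta$. Hence $\theta_t\to\theta^*$, and $\mathcal H(\mu_t)\to\mathcal H(x^*)$ by continuity. ∎

### 5.1 Exegesis of Theorem 1

The proof is now complete. This subsection examines the two added conditions, beginning with the step sizes.

**Proposition 1.** *Suppose that $\beta_1<1$ and $\beta_1\bar S\le1$, so that (3) and (4) are convex combinations. Then $\theta_t\to\theta^*$ implies $\sum_n\beta_{t_{(n)}}=\infty$.*

*Proof.* By (3), each $\xi^{(1)}_t$ is positive semidefinite. By (4),
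$$
\Sigma_t\succeq q\prod_{j\le t}(1-a_j)\,I.\tag{9}
$$
If $\sum_ja_j<\infty$, the product has a positive limit. ∎

In this setting Theorem 1 therefore identifies the convergent runs in $\mathcal E$ exactly, up to a null set. Under the hypotheses of [8] alone, there may be no convergent runs.

**Example 1 (counterexample to Theorem 1 of [8]).** Let $m=1$ and $\mathcal X=[-2,2]$. Let $\mathcal H$ be any $\mathcal C^2$ function with $\mathcal H(x)\le-x^2$ everywhere and equality on $[-1,1]$. One may take $-x^2$ itself, or a function with many local maxima. Then $x^*=0$, and $\mathcal H$ is bounded on $\mathcal X$, as [8] requires. For any $\epsilon_1\in(0,1)$, $q>0$ and $r\ge4$, take
$$
\lambda=\tfrac12,\qquad\rho=\tfrac1{10},\qquad\mu_0=1,\qquad\beta_t=\frac1{4t},\qquad c_t=\frac{\epsilon_1}{t+1}.
$$

*Both conclusions fail on every run.* Since $T_1=\epsilon_1$, we have $t_{(1)}\ge2$, and (5) gives $t_{(n)}\ge2^n$. Hence $\sum_ta_t\le\frac14$, and (9) gives $\Sigma_t\ge\frac34q$ for all $t$.

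Next, $w_t\le e^{-r\mathsf X_t^2}$, so $w_t$, $w_t|\mathsf X_t|$ and $w_t\mathsf X_t^2$ are all at most $1$. By (3),
$$
|\xi^{(0)}_t|\le\tau_t,\qquad 0\le\xi^{(1)}_t\le2\tau_t(1+\tau_t^2),\qquad\text{where }\tau_t\le\tfrac14(1+\log t).\tag{10}
$$
As $(1+\log t)/t$ is decreasing,
$$
\mu_t\ge\frac34-\sum_ja_j\tau_j\ge\frac34-\frac1{16}\sum_{n\ge1}\frac{1+n}{2^n}>\frac12 .
$$
So $\mathcal H(\mu_t)<-\frac14$ for all $t$.

*The boundedness hypotheses hold.* By (10) and $t_{(n)}\ge2^n$, the sum $\sum_ta_{t+1}\|\xi_t\|$ has a deterministic bound. Hence every run stays in one deterministic compact set $\Theta$ of models, which we take to contain $\theta^*$. By Lemma 1, $\gamma_t$ is almost surely bounded.

*The Lyapunov hypothesis holds for each $q$ and all large $r$.* Since $1-\lambda\ge\rho$, we have $\Psi(\theta^*)=\theta^*$. Take $V(\theta)=\mu^2+\Sigma$. For $\theta\ne\theta^*$, put $R=\sqrt{V(\theta)}>0$ and $M=\mathbb E_{\hat\theta}[g_\theta\mathsf X^2]/\mathbb E_{\hat\theta}[g_\theta]=\Psi_1^2+\Psi_2$. Then
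$$
\nabla V(\theta)^\top(\Psi(\theta)-\theta)=M-R^2-(\Psi_1-\mu)^2,
$$
so it suffices to show that $M<R^2$.

Suppose first that $R\le1$. The interval $[-R,R]$ contains $[\mu-\sqrt\Sigma,\mu]$ or $[\mu,\mu+\sqrt\Sigma]$, each of which has $N(\mu,\Sigma)$-mass greater than $\frac13$. So $\mathrm P_{\hat\theta}([-R,R])>\frac16>\rho$. It follows that $\{g_\theta>0\}=[-u,u]$ with $0<u\le R$. The interior of this interval has positive mass, so $M<R^2$.

Suppose now that $R>1$. If $\gamma_\rho(\theta)\ge-1$, then $g_\theta$ vanishes outside $[-1,1]$ and $M\le1$. Otherwise $\mathbb E_{\hat\theta}[g_\theta]\ge p_0e^{-r/16}$, where $p_0=\frac12\int_{-1/4}^{1/4}f_{\theta_0}$. Also $x^2g_\theta(x)\le\frac14e^{-r/4}$ for $|x|\ge\frac12$, since $r\ge4$. Therefore
$$
M\le\frac14+\frac{e^{-3r/16}}{4p_0}\le1<R^2
$$
once $r$ exceeds a threshold that depends only on $q$. This proves (1).

The printed form of the condition, without $-\theta$, also holds. For $V=\max_\Theta\Sigma-\Sigma$ we get $\nabla V^\top\Psi=-\Psi_2$, which is zero at $\theta^*$ and negative elsewhere.

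Finally, the example remains valid if each Gaussian is conditioned on $\mathcal X$. The means then stay in $\mathcal X$, so we may restrict $\Theta$ accordingly, and conditioning only increases the masses estimated above. ∎

A small change to the algorithm removes this obstruction for every admissible schedule.

**Corollary 1.** *Modify CE2-ND so that it also updates as soon as $t-t_{(n)}\ge\tau_{t_{(n)}}$, where $t_{(n)}$ is the latest update time. Under the hypotheses of Theorem 1, $\theta_t\to\theta^*$ almost surely on $\mathcal E$.*

*Proof.* The gaps still tend to infinity, so the proof of Theorem 1 applies. The first update always occurs, and $t_{(n+1)}-t_{(n)}\le1+\tau_{t_{(n)}}$. Hence
$$
1+\tau_{t_{(n+1)}}\le(1+\tau_{t_{(n)}})(1+\beta_{t_{(n)}}).
$$
The left side tends to infinity, so $\sum_n\beta_{t_{(n)}}=\infty$. ∎

**Remark 1 (level sets of positive measure).** Null level sets were used only in Step 3 of Lemma 3. For $\alpha\in[0,1]$, define $\Psi^\alpha$ like $\Psi$, but with the weight
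$$
g^\alpha_\theta=S(\mathcal H)\big(\mathbb I_{\{\mathcal H>\gamma_\rho(\theta)\}}+\alpha\,\mathbb I_{\{\mathcal H=\gamma_\rho(\theta)\}}\big).
$$
Theorem 1 holds with no condition on level sets if (1) is assumed for every $\Psi^\alpha$.

To see this, put $\Gamma(x)=(x,xx^\top)$ and $\zeta_t=(\xi^{(0)}_t,\ \xi^{(1)}_t+\xi^{(0)}_t\xi^{(0)\top}_t)$. Expanding (3), as in the usual running-variance identity, gives
$$
\zeta_{t+1}=\zeta_t+\beta_{t+1}w_{t+1}(\Gamma(\mathsf X_{t+1})-\zeta_t)+\beta_{t+1}^2w_{t+1}^2\,(0,Y^{(1)}_{t+1}).
$$
By Lemma 1 and (6), Lemma 2 almost surely applies to all linear functions of $\zeta_t$. Let $A^\alpha=\mathbb E_{\hat\theta}[g^\alpha_\theta]$, which is positive by Step 2, and let $Z^\alpha=\mathbb E_{\hat\theta}[g^\alpha_\theta\Gamma]/A^\alpha$. As in Step 3, the drift of $\zeta_t$ is
$$
A^{\alpha_t}(Z^{\alpha_t}-\zeta_t)+o(1),\qquad\text{where }\alpha_t=\mathbb I_{\{\gamma_t\le\bar\gamma\}}.
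$$
Lemma 2 gives $\limsup_\theta\ell(\zeta_t)\le\max(\ell(Z^0),\ell(Z^1))$ for every linear $\ell$. So, as $\theta_t\to\theta$, every subsequential limit of $\zeta_t$ lies on the segment $[Z^0,Z^1]=\{Z^\alpha:0\le\alpha\le1\}$. Equivalently, every subsequential limit of $\xi_t$ is some $\Psi^\alpha(\theta)$, and this is all that (8) requires. We do not know whether (1) for $\alpha=1$ alone suffices for such objectives.

## 6 Conclusion

The convergence theorem for CE2-ND, once its two tacit conditions are stated, follows from a count of accepted samples, one scalar comparison lemma and a Lyapunov argument. The condition on the step sizes cannot be omitted. We have not determined when the original update rule satisfies it, but with a time-out it always holds.
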